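# How Much Network Complexity Survives Local Filtering? An Answer from Invariant Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baggio and Fabris measure the complexity of a network of first-order scalar linear nodes by the McMillan degree that remains after one particular local filter. We ask for the least degree that local filters can leave. The graph has no self-loops, and its weights are independent free parameters. Each node may filter its input and output by arbitrary nonzero rational functions that do not depend on the weights. Let $\mu$ be the largest number of weight-dependent invariant zeros of a non-singular square subsystem. For identical nodes, the least degree is exactly $\mu$, and one assignment problem yields optimal filters. For $k$ types of nodes, it lies between $\mu$ and $k\mu$. The factor $k$ is sharp for every $k$, and computing the least degree is NP-hard for every $k\ge2$. The filter of Baggio and Fabris is optimal exactly under a cycle condition, which can be tested in polynomial time and holds for all bidirected graphs. Finally, for almost all weights, even filters tuned to the weights leave degree at least $\mu/2$.

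## I. Introduction

The states of a network system belong to its nodes, but the difficulty of describing its behavior comes partly from their interaction. One way to separate the two effects is to let each node process its own signals and then count the states needed to describe what remains.

Baggio and Fabris [2] turned this idea into an index. They apply the inverse of each node's dynamics to its output and take the McMillan degree of the result. They prove that this degree is generically a sum of matching numbers. Their filter is natural, but it can leave states that other local filters remove. A directed path of $n$ identical nodes has index $n-1$, although suitable filters at its inputs and outputs turn it into a static gain.

The closest optimization problem we know is that of Yuan, Glover and Gonçalves [12]. To realize a dynamical structure function, they minimize a McMillan degree over one diagonal multiplier. Their matrix is numerically known and has simple poles distinct from its zeros, and they arrive at a binary program. In circuit design, Leiserson and Saxe [6] minimize the number of registers by retiming, using network flows. In structured systems theory, degrees of minors are described by weighted matchings [8], and the generic number of invariant zeros for given inputs and outputs is known [11]. We use these matching and duality ideas. To our knowledge, the minimum McMillan degree of a network over all local input and output filters has not been studied.

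In this paper, we compare that minimum with a simple obstruction: a fixed filter cannot cancel a zero that moves with the weights. We show that this is the only obstruction for identical nodes, and we determine exactly the worst-case ratio between the two quantities for $k$ types of nodes. We also characterize the networks for which the index of [2] is already minimal.

**Organization.** Sec. II states the problem and Sec. III collects the tools. Sec. IV relates the minimum degree to invariant zeros. Sec. V treats the optimality of deconvolution and the effect of heterogeneity. Sec. VI lists open questions.

**Notation.** The vectors $e_1,\dots,e_k$ are the standard basis of $\mathbb R^k$, $e_0=0$, and $\mathbf 1=e_1+\dots+e_k$. The simplex $\Delta$ is the convex hull of $e_0,\dots,e_k$. For a finite nonempty $Z\subset\mathbb R^k$, let
$$\sigma(Z)=\max_{z\in Z}\sum_t z_t-\sum_t\min_{z\in Z}z_t .$$
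This is the least $c\ge0$ such that $Z$ lies in a translate of $c\Delta$. The submatrix of $G$ with rows $\mathcal I$ and columns $\mathcal J$ is $G_{\mathcal{IJ}}$. "Almost all" means outside a proper algebraic subset.

## II. Problem formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph without self-loops on $\mathcal V=\{1,\dots,n\}$. As in [2], we study
$$\dot x=(\Gamma+A)x+u,\qquad Q(s)=sI-\Gamma-A,\qquad W(s)=Q(s)^{-1}.$$
The real matrix $\Gamma=\mathrm{diag}(\gamma_1,\dots,\gamma_n)$ is fixed. The entry $a_{ij}$ of $A$ is a free real parameter if $(j,i)\in\mathcal E$, and is zero otherwise.

Let $\gamma_1^*,\dots,\gamma_k^*$ be the distinct values of the $\gamma_i$. The nodes of *type* $t$ form the set $\mathcal P_t=\{i:\gamma_i=\gamma_t^*\}$. The edges starting in $\mathcal P_t$ form the subgraph $\mathcal G_t$. A *matching* is a set of edges with distinct start nodes and distinct end nodes, and $\nu(\cdot)$ denotes the largest size of a matching. The main theorem of [2] states that
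$$\varphi_{\mathcal G}:=\max_A\,\delta_M\big((sI-\Gamma)W\big)=\sum_{t=1}^k\nu(\mathcal G_t),\tag{1}$$
where $\delta_M$ is the McMillan degree.

*Definition 1 (Residual complexity).* A *local filter* is a non-singular diagonal matrix over $\mathbb R(s)$. The residual complexity of the network is
$$\psi_{\mathcal G}=\min_{F,H}\ \max_A\ \delta_M(FWH),$$
where $F$ and $H$ range over local filters.

Thus the filters may depend on $\mathcal G$ and $\Gamma$, but not on the weights. As in [2], they may be improper, and their own order is not counted. Clearly $\psi_{\mathcal G}\le\varphi_{\mathcal G}$. Our objective is to determine $\psi_{\mathcal G}$.

## III. Preliminaries

### A. The McMillan degree

For a nonzero rational function $r$ and $\lambda\in\mathbb C\cup\{\infty\}$, let $\mathrm{ord}_\lambda r$ be its order of vanishing, which is negative at a pole. Then
$$\sum_\lambda\mathrm{ord}_\lambda r=0.\tag{2}$$
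The degree $\delta(G;\lambda)$ of a rational matrix at $\lambda$ is the maximum of $-\mathrm{ord}_\lambda$ over its nonzero minors, including the empty minor $1$. Its McMillan degree is $\delta_M(G)=\sum_\lambda\delta(G;\lambda)$. Inversion preserves $\delta_M$ [4, Ch. 6], so
$$\delta_M(FWH)=\delta_M(LQR),\qquad L=H^{-1},\quad R=F^{-1}.\tag{3}$$
We write $L_i$ and $R_j$ for the diagonal entries of $L$ and $R$.

### B. Transversals

A *transversal* in a set of matrix positions is a subset with at most one position in each row and column. It is *full* if it meets every row and column. We need the following classical result [10, Ch. 17].

**Proposition 1** *(Egerváry duality).* Let $w_{ij}$ be integer weights on a set of positions of a square matrix. Consider the minimum of $\sum_i\alpha_i+\sum_j\beta_j$ subject to $\alpha_i+\beta_j\ge w_{ij}$ at these positions.

1. Over nonnegative integers, the minimum equals the largest weight of a transversal.
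2. Over all integers, it equals the largest weight of a full transversal, provided one exists. A minimizer can be found in cubic time.

### C. Moving zeros

Let $\mathcal S$ be the set of positions where $Q$ is not identically zero. Put $g_{ii}=e_t$ for $i\in\mathcal P_t$, and $g_{ij}=0$ for $i\ne j$. For a transversal $M\subseteq\mathcal S$, let $g(M)=\sum_{(i,j)\in M}g_{ij}$. Let $\mathcal M(\mathcal I,\mathcal J)$ be the set of transversals with row set $\mathcal I$ and column set $\mathcal J$. We only consider pairs $(\mathcal I,\mathcal J)$ for which this set is nonempty. Writing $\pi^z=\prod_t(s-\gamma_t^*)^{z_t}$ for $z\in\mathbb Z^k$, we have
$$\det Q_{\mathcal{IJ}}=\sum_{M\in\mathcal M(\mathcal I,\mathcal J)}\pm\,\pi^{g(M)}\prod_{(i,j)\in M,\ i\ne j}a_{ij}.\tag{4}$$
Define
$$\mu(\mathcal I,\mathcal J)=\sigma\big(\{g(M):M\in\mathcal M(\mathcal I,\mathcal J)\}\big),\qquad \mu_{\mathcal G}=\max_{\mathcal I,\mathcal J}\mu(\mathcal I,\mathcal J).$$
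The next lemma is a count of a standard kind (compare [8], [11]).

**Lemma 2** *(Fixed and moving zeros).* Let $m\in\mathbb Z^k$ be the coordinatewise minimum of $g$ on $\mathcal M(\mathcal I,\mathcal J)$, and write $\det Q_{\mathcal{IJ}}=\pi^m h_{\mathcal{IJ}}$. Let $\Lambda\subset\mathbb C$ be finite. For almost all weights, the polynomial $h_{\mathcal{IJ}}$ has degree $\mu(\mathcal I,\mathcal J)$ in $s$ and has no root in $\Lambda$.

*Proof.* A transversal in $\mathcal M(\mathcal I,\mathcal J)$ is determined by its off-diagonal positions. Hence the terms of (4) carry distinct monomials in the weights and cannot cancel. This gives the degree. For any fixed $\lambda\in\mathbb C$, some $\pi^{g(M)-m}$ is nonzero at $\lambda$: if $\lambda=\gamma_t^*$, take $M$ with $g_t(M)=m_t$, and otherwise take any $M$. Thus $h_{\mathcal{IJ}}(\lambda)$ is a nonzero polynomial in the weights. ∎

We call the roots of $h_{\mathcal{IJ}}$ *moving zeros*. Up to sign, $\det Q_{\mathcal{IJ}}$ is the determinant of the Rosenbrock matrix of the network with inputs at $\mathcal V\setminus\mathcal I$ and outputs at $\mathcal V\setminus\mathcal J$. So $\mu_{\mathcal G}$ is the largest number of weight-dependent invariant zeros of a non-singular square subsystem. This includes the subsystem with no inputs or outputs, whose zeros are the eigenvalues of $\Gamma+A$.

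## IV. Minimizing complexity over local filters

We first replace the search over rational functions by an integer program.

*Definition 2 (Labeling).* A labeling assigns vectors $p_i,q_i\in\mathbb R^k$ and numbers $\alpha_i,\beta_i\ge0$ to each node so that
$$g_{ij}+p_i-q_j\in(\alpha_i+\beta_j)\Delta\qquad\text{for all }(i,j)\in\mathcal S.\tag{5}$$
Its *cost* is $\sum_i(\alpha_i+\beta_i)$. It is *integral* if all its entries are integers.

**Proposition 3** *(Filters and labelings).*

1. The least cost of an integral labeling is $\psi_{\mathcal G}$. An optimal one gives optimal filters $F=\mathrm{diag}(\pi^{q_i})$ and $H=\mathrm{diag}(\pi^{-p_i})$.
2. For any fixed local filters, $\delta_M(FWH)\ge\psi_{\mathcal G}$ for almost all weights.
3. Every labeling, integral or not, has cost at least $\mu_{\mathcal G}$.

*Proof.* Take an integral labeling and the filters displayed in 1). By (5), the entry $\pi^{p_i-q_j}Q_{ij}$ of $LQR$ is a polynomial of degree at most $\alpha_i+\beta_j$. Every minor is therefore a polynomial of degree at most the cost. By (3), $\delta_M(FWH)$ is at most the cost for all weights.

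Conversely, fix arbitrary local filters. Let $\Lambda$ consist of $\infty$, the $\gamma_t^*$, and all zeros and poles of the $L_i$ and $R_j$. For $\lambda\in\Lambda$ and $(i,j)\in\mathcal S$, put
$$w^\lambda_{ij}=-\mathrm{ord}_\lambda(L_i\pi^{g_{ij}}R_j).$$
By Lemma 2, for almost all weights we have $\mathrm{ord}_\lambda\det Q_{\mathcal{IJ}}=\min_{M\in\mathcal M(\mathcal I,\mathcal J)}\mathrm{ord}_\lambda\pi^{g(M)}$ for all $\mathcal I,\mathcal J$ and all $\lambda\in\Lambda$. Then $\delta(LQR;\lambda)$ is the largest $w^\lambda$-weight of a transversal. Proposition 1 gives nonnegative integers $\alpha_i^\lambda,\beta_j^\lambda$ with total $\delta(LQR;\lambda)$ such that
$$r_{ij}^\lambda:=\alpha_i^\lambda+\beta_j^\lambda-w_{ij}^\lambda\ge0.$$
Set $\alpha_i=\sum_\lambda\alpha_i^\lambda$ and $\beta_j=\sum_\lambda\beta_j^\lambda$. For $\lambda=\gamma_t^*$, set
$$p_{i,t}=\alpha_i^\lambda+\mathrm{ord}_\lambda L_i,\qquad q_{j,t}=-\beta_j^\lambda-\mathrm{ord}_\lambda R_j .$$
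The $t$-th coordinate of $g_{ij}+p_i-q_j$ is then $r_{ij}^{\gamma_t^*}$. By (2), $\sum_{\lambda\in\Lambda}r_{ij}^\lambda=\alpha_i+\beta_j$. Hence (5) holds, and this integral labeling has cost $\delta_M(LQR)$. This proves 1) and 2).

For 3), sum (5) over $M\in\mathcal M(\mathcal I,\mathcal J)$. If $c$ is the cost, we get
$$g(M)+\sum_{i\in\mathcal I}p_i-\sum_{j\in\mathcal J}q_j\in c\Delta .$$
The translation does not depend on $M$, so $\mu(\mathcal I,\mathcal J)\le c$. ∎

In particular, optimal filters need no finite poles or zeros other than the nodal poles. We can now prove the main bound.

**Theorem 4** *(Residual complexity and moving zeros).* For a network with $k$ types of nodes,
$$\mu_{\mathcal G}\le\psi_{\mathcal G}\le k\,\mu_{\mathcal G}.$$
Filters that leave degree at most $k\mu_{\mathcal G}$ can be found in $O(kn^3)$ operations. For identical nodes, $\psi_{\mathcal G}=\mu_{\mathcal G}$ and these filters are optimal.

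*Proof.* The lower bound follows from Proposition 3. For the upper bound, fix a type $t$ and let
$$\rho_t=\max_{\mathcal I,\mathcal J}\ \max_{M,M'\in\mathcal M(\mathcal I,\mathcal J)}\big(g_t(M)-g_t(M')\big).$$
Each coordinate varies by at most $c$ on a translate of $c\Delta$, so $\rho_t\le\mu_{\mathcal G}$.

Form a $2n\times2n$ array with rows $\mathsf r_i,\mathsf r'_j$ and columns $\mathsf c_j,\mathsf c'_i$, and allow the following positions:

- $(\mathsf r_i,\mathsf c_j)$ with weight $-g_{ij,t}$, for $(i,j)\in\mathcal S$;
- $(\mathsf r'_j,\mathsf c'_i)$ with weight $g_{ij,t}$, for $(i,j)\in\mathcal S$;
- $(\mathsf r_i,\mathsf c'_i)$ and $(\mathsf r'_j,\mathsf c_j)$ with weight $0$, for $i,j\in\mathcal V$.

A full transversal selects a transversal $M'\subseteq\mathcal S$ from the first family and a transversal $M\subseteq\mathcal S$ from the second. The third family forces them to have the same rows and the same columns, and every such pair occurs. The largest weight of a full transversal is therefore $\rho_t$.

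Take an integer minimizer from Proposition 1, part 2). Name its values at $\mathsf r_i,\mathsf c_j,\mathsf c'_i,\mathsf r'_j$ as
$$p_{i,t},\qquad -q_{j,t},\qquad \alpha_i^t-p_{i,t},\qquad \beta_j^t+q_{j,t},$$
respectively. The constraints become
$$0\le g_{ij,t}+p_{i,t}-q_{j,t}\le\alpha_i^t+\beta_j^t,\qquad\alpha_i^t,\beta_j^t\ge0,$$
and the objective is $\sum_i(\alpha_i^t+\beta_i^t)=\rho_t$.

Do this for every $t$, and put $\alpha_i=\sum_t\alpha_i^t$ and $\beta_j=\sum_t\beta_j^t$. The result is an integral labeling of cost $\sum_t\rho_t\le k\mu_{\mathcal G}$. ∎

The duality used for a single type is an instance of weight splitting for valuated matroids [8, Ch. 5]. In that case the answer has a short graph-theoretic form. For a matching $B$ of $\mathcal G$, let $\partial B\in\mathbb Z^n$ record the out-degree minus the in-degree of each node in $B$.

**Corollary 5** *(Identical nodes).* If $k=1$, then
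$$\psi_{\mathcal G}=\max\{|B_1|-|B_2|:\ B_1,B_2\text{ matchings of }\mathcal G,\ \partial B_1=\partial B_2\}.$$
Moreover, $\psi_{\mathcal G}=0$ if and only if the nodes can be arranged in layers so that every edge goes from one layer to the next.

*Proof.* The off-diagonal positions of $M\in\mathcal M(\mathcal I,\mathcal J)$ form a matching $B$ with $|B|=|\mathcal I|-g(M)$. The vector $\partial B$ is the indicator of $\mathcal J$ minus that of $\mathcal I$. Conversely, extend a matching $B$ by the diagonal positions of the nodes it does not touch. The resulting transversal has rows $\{i:(\partial B)_i\ne1\}$ and columns $\{j:(\partial B)_j\ne-1\}$. So the displayed maximum is $\mu_{\mathcal G}$, and Theorem 4 applies.

A labeling of cost zero amounts to $q_i=p_i+1$ at every node and $p_i=q_j$ on every edge $(j,i)$. The integers $p_i$ are then layer numbers. ∎

Table I compares the two indices. A single long edge can raise the residual complexity from $0$ to $n-2$ without changing $\varphi_{\mathcal G}$.

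*Table I. Networks of $n\ge3$ identical nodes.*

| Graph | $\varphi_{\mathcal G}$ | $\psi_{\mathcal G}$ |
|---|---|---|
| Directed path | $n-1$ | $0$ |
| Directed path plus an edge from its first to its last node | $n-1$ | $n-2$ |
| Fully connected consecutive layers of width $w$ | $n-w$ | $0$ |
| Directed cycle | $n$ | $n$ |

*Remark 1 (Identical nodes of higher order).* Let $Q=f(s)I-A$, where $f$ is a real rational function of degree $d\ge1$. The least degree is then $d\mu_{\mathcal G}$, with $\mu_{\mathcal G}$ computed for $\Gamma=0$. For the upper bound, substitute $f(s)$ for $s$ in the optimal filters; substitution multiplies McMillan degrees by $d$. For the lower bound, each moving zero has $d$ preimages under $f$, counted with multiplicity (compare [13]). For almost all weights, these avoid the zeros and poles of any fixed filters. Some minor of $LQR$ thus has at least $d\mu_{\mathcal G}$ zeros, and by (2) as many poles.

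Filters that know the weights can cancel moving zeros. The next result limits what this achieves.

**Theorem 6** *(Filters tuned to the weights).* For almost all weights, every pair of local filters satisfies $\delta_M(FWH)\ge\mu_{\mathcal G}/2$. The constant $1/2$ is sharp, even for identical nodes.

*Proof.* Choose $\mathcal I,\mathcal J$ attaining $\mu_{\mathcal G}$ and fix $M\in\mathcal M(\mathcal I,\mathcal J)$. List, up to scalars, the irreducible factors in $\mathbb R[s,a]$ of all nonzero minors of $Q$. Almost all weights $A$ have these three properties:

- No listed factor that is independent of $s$ vanishes at $A$.
- No two listed factors involving $s$ have a common root at $A$. This is generic because their resultant is a nonzero polynomial in the weights.
- The polynomial $h_{\mathcal{IJ}}$ has degree $\mu_{\mathcal G}$ and vanishes at no $\gamma_t^*$.

Fix such an $A$. For $M'\subseteq M$, let $D(M')$ be the minor of $Q$ on the rows and columns of $M'$. It is a nonzero polynomial by (4). We claim that for each root $\lambda$ of $h_{\mathcal{IJ}}$ there is a partition $M=M_1\cup M_2$ with both $D(M_1)$ and $D(M_2)$ nonzero at $(\lambda,A)$.

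Start with two empty sets and insert the positions of $M$ one at a time, keeping both minors nonzero at $(\lambda,A)$. Suppose that $(i,j)$ fits in neither set. By the first two properties, the two enlarged minors share an irreducible factor $f$ that involves $s$ and vanishes at $(\lambda,A)$. Their submatrices have only the entry $(i,j)$ in common. So $f$ involves no weight, except possibly $a_{ij}$ when $i\ne j$.

Suppose $i\neq j$. Give degree $1$ to the weights in row $i$, degree $-1$ to those in column $i$, and degree $0$ to all other variables. Every minor is homogeneous in this grading, because the corresponding scaling is a diagonal similarity of $Q$. Factors of homogeneous polynomials are homogeneous, so $f=a_{ij}^rf_0(s)$. Irreducibility forces $r=0$.

Thus $f\in\mathbb R[s]$ in all cases. A nonzero minor then vanishes at $\lambda$ for all weights. This contradicts Lemma 2, since $\lambda$ is not a nodal pole. The claim follows.

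Now let $N=LQR$ for arbitrary local filters. At a root $\lambda$ of $h_{\mathcal{IJ}}$, the two minors supplied by the claim give
$$2\delta(N;\lambda)\ge-\mathrm{ord}_\lambda\Big(\prod_{i\in\mathcal I}L_i\prod_{j\in\mathcal J}R_j\Big)=\mathrm{ord}_\lambda h_{\mathcal{IJ}}-\mathrm{ord}_\lambda\det N_{\mathcal{IJ}}.$$
At every other point, including $\infty$, we have $2\delta(N;\lambda)\ge-\mathrm{ord}_\lambda\det N_{\mathcal{IJ}}$. Summing and using (2) gives $2\delta_M(N)\ge\mu_{\mathcal G}$.

For sharpness, take disjoint 2-cycles with identical nodes, so that $\mu_{\mathcal G}=n$. For positive weights, each $2\times2$ block of $\Gamma+A$ has a simple real eigenvalue $\lambda$. Dividing the corresponding block of $Q$ by $s-\lambda$ leaves degree one. The total degree is $n/2$. ∎

## V. Residual complexity and network structure

We now determine when the filter of [2] is optimal. Let $c_t$ be the largest number of nodes of $\mathcal P_t$ that can be covered by node-disjoint directed cycles of $\mathcal G$. Call $\mathcal G$ *bidirected* if the reverse of every edge is also an edge.

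**Theorem 7** *(Optimality of local deconvolution).* We have $\psi_{\mathcal G}=\varphi_{\mathcal G}$ if and only if $c_t=\nu(\mathcal G_t)$ for every type $t$. This condition can be tested in polynomial time. It holds for every bidirected graph and every $\Gamma$.

*Proof.* A full transversal of $\mathcal S$ consists of disjoint cycles and the diagonal positions of the remaining nodes. Therefore
$$\mu(\mathcal V,\mathcal V)=n-\sum_t(|\mathcal P_t|-c_t)=\sum_tc_t .$$
If the condition holds, Theorem 4 and (1) give $\psi_{\mathcal G}\ge\varphi_{\mathcal G}$, and hence equality.

For the converse, fix $t$ and let $\chi$ be the indicator of $\mathcal P_t$. Give weight $\chi_j$ to each off-diagonal position $(i,j)\in\mathcal S$, and weight $0$ to the diagonal. The largest weight of a transversal is $\nu(\mathcal G_t)$, and that of a full transversal is $c_t$. So both numbers are computable in polynomial time, and $c_t\le\nu(\mathcal G_t)$.

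Suppose $c_t<\nu(\mathcal G_t)$. Consider the scalar inequalities
$$\xi_i-\zeta_j\ge\chi_j\quad\big((j,i)\in\mathcal E\big),\qquad \xi_i\ge\kappa_i\ge\zeta_i\quad(i\in\mathcal V),\tag{6}$$
with objective $\sum_i(\xi_i-\zeta_i)$. Taking $\xi=\alpha$ and $\zeta=-\beta$ in Proposition 1 gives two solutions. The first has $\kappa=0$ and value $\nu(\mathcal G_t)$. The second has value $c_t$, and adding a common constant to its variables makes $\kappa\ge0$.

A convex combination with small positive weight on the second solution has $\kappa\in[0,1]^n$ and value below $\nu(\mathcal G_t)$. Replace each variable $z$ by $\lfloor z+\theta\rfloor$, with one $\theta$ uniform in $[0,1)$. This preserves (6) and the expected objective. Hence some integer solution has $\kappa\in\{0,1\}^n$ and value below $\nu(\mathcal G_t)$.

Let $L=\mathrm{diag}((s-\gamma_t^*)^{\kappa_i})$ and $R=(sI-\Gamma)^{-1}L^{-1}$. The matrix $N=LQR$ has unit diagonal and off-diagonal entries
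$$N_{ij}=-a_{ij}\,\frac{(s-\gamma_t^*)^{\kappa_i-\kappa_j}}{s-\gamma_j}.$$
These are proper, so the only possible poles are the nodal poles. At $\gamma_r^*$ with $r\ne t$, the poles of the entries are simple and lie on edges of $\mathcal G_r$. Thus $\delta(N;\gamma_r^*)\le\nu(\mathcal G_r)$.

At $\gamma_t^*$, (6) bounds the pole order of each $N_{ij}$ by $(\xi_i-\kappa_i)+(\kappa_j-\zeta_j)$. Both summands are nonnegative, so
$$\delta(N;\gamma_t^*)\le\sum_i(\xi_i-\zeta_i)<\nu(\mathcal G_t).$$
These bounds hold for all weights, and therefore $\psi_{\mathcal G}<\varphi_{\mathcal G}$.

Finally, let $\mathcal G$ be bidirected. A maximum matching of $\mathcal G_t$ consists of disjoint cycles and paths. Replace each path by 2-cycles on its first and second nodes, its third and fourth nodes, and so on. At most its last node is left uncovered. The start nodes of all $\nu(\mathcal G_t)$ matching edges are covered, and they lie in $\mathcal P_t$. Hence $c_t=\nu(\mathcal G_t)$. ∎

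On bidirected graphs, then, the index of [2] cannot be lowered by any weight-independent local filters, whatever their order. By Theorem 6, for almost all weights, tuned filters can at best halve it. If all $\gamma_i$ are distinct, the condition of Theorem 7 says that every node other than a sink lies on a cycle.

For general directed graphs, heterogeneity makes the problem much harder. We show this by encoding an auxiliary problem in a network.

*Definition 3 (Cell system).* A cell system consists of a finite set $X$ and a finite family $\mathcal C$ of nonempty subsets of $X\times\{e_0,\dots,e_k\}$, called cells. We require the offset $e_0$ to occur in some cell. The *energy* of a map $y:X\to\mathbb R^k$ is
$$E(y)=\sum_{C\in\mathcal C}\sigma\big(\{y(x)+e_r:(x,e_r)\in C\}\big).$$

**Lemma 8** *(Realization of cell systems).* From a cell system one can build, in polynomial time, an acyclic network with $k$ types such that
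$$\psi_{\mathcal G}=\min_{y:X\to\mathbb Z^k}E(y),\qquad\mu_{\mathcal G}\le\inf_{y:X\to\mathbb R^k}E(y).$$

*Proof.* Create a node of type 1 for each cell. Attach to these nodes $|\mathcal C|+1$ otherwise disjoint copies of the following structure. It has a node of type 1 for each $x\in X$. For each cell $C$ and each $(x,e_r)\in C$, it has a directed path from $C$ to $x$. The interior of this path consists of one new node of each type in $\{1,\dots,k\}\setminus\{r\}$. The graph is acyclic, and all types occur.

Suppose that $\alpha$ and $\beta$ vanish on one copy. Within that copy, (5) says that $q_i=p_i+g_{ii}$ at each node and $p_i=q_j$ on each edge $(j,i)$. Put $y(x)=p_x-\mathbf 1$. The successor $w$ of $C$ on the path for $(x,e_r)$ then has $p_w=y(x)+e_r$. So the constraint on the edge $(C,w)$ reads
$$y(x)+e_r-q_C\in\beta_C\Delta.\tag{7}$$

Given any $y$, use these relations to label every copy at zero cost. For each cell, let $q_C$ be the coordinatewise minimum of its points $y(x)+e_r$, and let $\beta_C$ be its term in $E(y)$. Put $\alpha_C=0$ and $p_C=q_C-e_1$. This labeling has cost $E(y)$, and it is integral if $y$ is. Proposition 3 gives both upper bounds. In particular, $\psi_{\mathcal G}\le E(0)\le|\mathcal C|$.

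An optimal integral labeling must therefore have zero cost on some copy. That copy defines an integer map $y$ satisfying (7). Hence $E(y)\le\sum_C\beta_C\le\psi_{\mathcal G}$. ∎

**Theorem 9** *(Hardness for two or more types).* For each fixed $k\ge2$, computing $\psi_{\mathcal G}$ is NP-hard, even for acyclic networks.

*Proof.* Minimum vertex cover is NP-hard for undirected graphs supplied with a proper 3-coloring. Indeed, subdividing every edge twice raises the vertex cover number by the number of edges [9], and the subdivided graph has an evident 3-coloring.

Let $K$ be such a graph, with colors $o(v)\in\{e_0,e_1,e_2\}$. Let $X$ consist of the edges of $K$ and one more point $*$. For each vertex $v$, take the cell
$$C_v=\{(*,o(v))\}\cup\{(\varepsilon,e_0):\varepsilon\text{ is incident with }v\}.$$
Let $y$ be an integer map. If both ends of an edge $\varepsilon=vv'$ had cells of zero energy, then $y(*)+o(v)=y(\varepsilon)=y(*)+o(v')$, which is impossible. So the vertices whose cells have positive energy form a cover of size at most $E(y)$.

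Conversely, take a vertex cover. Put $y(\varepsilon)=o(v)$ if $\varepsilon$ has an end $v$ outside the cover, and put $y=0$ elsewhere. Cells outside the cover have energy zero. The others have all their points in $\Delta$, so their energy is at most one. Thus the least integer energy is the vertex cover number, and Lemma 8 applies. ∎

It remains to show that the factor $k$ in Theorem 4 is necessary. We use a periodic version of the simplex-lattice hypergraph studied by Ene and Vondrák [3] and by Mirzakhani and Vondrák [7]. Their labels are the vertices of one simplex. Ours range over all of $\mathbb Z^k$, as in the periodic rounding problem of [5], and we replace the counting argument of [7] by a limit argument.

We need three facts about functions of bounded variation (BV):

- The Poincaré inequality holds on a cube [1, Thm. 3.44].
- A sequence bounded in $BV_{\rm loc}$ has a subsequence converging in $L^1_{\rm loc}$ to a function in $BV_{\rm loc}$ [1, Thm. 3.23].
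- If $f\in BV_{\rm loc}(\mathbb R^k;\mathbb R^k)$ takes values in $\mathbb Z^k$, its derivative is the measure $Df=d\,\omega^\top\,\mathcal H^{k-1}|_\Sigma$. Here $\Sigma$ is the jump set, $d$ is the jump of $f$, $\omega$ is the unit normal, and $\mathcal H^{k-1}$ is Hausdorff measure [1, Sec. 3.9, Prop. 3.92].

**Theorem 10** *(Sharpness of the factor $k$).* For every $k\ge1$, there is a sequence of acyclic networks with $k$ types along which $\psi_{\mathcal G}/\mu_{\mathcal G}\to k$.

*Proof.* For $m\ge2$, let $X=\{0,\dots,m-1\}^k$. For each $z\in X$, form a cell containing $(z,e_0)$ and, for each $t=1,\dots,k$, the pair
$$(z+e_t,\ e_0)\ \text{ if }z_t<m-1,\qquad(z-(m-1)e_t,\ e_t)\ \text{ if }z_t=m-1.$$
Extend a map $y$ on $X$ to $\mathbb Z^k$ by $y(z+mv)=y(z)+v$ for $v\in\mathbb Z^k$. Then
$$E(y)=\sum_{z\in X}\sigma\big(\{y(z+e_r):0\le r\le k\}\big).$$
Let $\psi_m$ and $\mu_m$ be the two indices of the network given by Lemma 8. The real map $y(z)=z/m$ has energy $m^{k-1}$. Hence $\mu_m\le m^{k-1}$, and $\psi_m\le km^{k-1}$ by Theorem 4. It suffices to prove
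$$\liminf_{m\to\infty}\psi_m/m^{k-1}\ge k.\tag{8}$$

Let $y_m$ be an integer minimizer. For $\xi\in\mathbb R^k$, define
$$f_m(\xi)=y_m(\lfloor m\xi\rfloor),\qquad\eta_m(\xi)=m\,\sigma\big(\{f_m(\xi+e_r/m):0\le r\le k\}\big).$$
Both $f_m(\xi)-\xi$ and $\eta_m$ are $\mathbb Z^k$-periodic. On the torus $\mathbb T=\mathbb R^k/\mathbb Z^k$,
$$\int_{\mathbb T}\eta_m=\psi_m/m^{k-1}\le k.$$
If $b$ or $-b$ belongs to $\{0,1\}^k$, the functional $b^\top$ varies by at most one on $\Delta$. For such $b$ and all $r,r'\in\{0,\dots,k\}$, it follows that
$$m\,b^\top\big(f_m(\xi+e_r/m)-f_m(\xi+e_{r'}/m)\big)\le\eta_m(\xi).\tag{9}$$

The function $f_m$ is constant on grid cubes of side $1/m$. Taking $b=\pm e_t$ and $r'=0$ in (9) therefore bounds its total variation on each bounded set, uniformly in $m$. Adding a constant integer vector to $y_m$ does not change its energy, so we may assume that the mean of $f_m$ on the unit cube lies in $[0,1]^k$. The Poincaré inequality and periodicity then bound $f_m$ in $BV_{\rm loc}$.

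Pass to a subsequence that attains the lower limit in (8), along which $f_m\to f$ in $L^1_{\rm loc}$ and $\eta_m$ converges weakly to a measure $\eta$ on $\mathbb T$. Since $\mathbb T$ is compact, $\eta(\mathbb T)$ equals that lower limit. The function $f$ takes values in $\mathbb Z^k$, and $f(\xi)-\xi$ is periodic. Thus $Df$ defines a matrix-valued measure on $\mathbb T$ with $Df(\mathbb T)=I_k$. Taking distributional limits in (9) gives the inequality of measures
$$b^\top Df\,(e_r-e_{r'})\le\eta.\tag{10}$$

Consider a point of $\Sigma$ with jump $d$ and normal $\omega$. Put $\omega_0=0$, and choose $r$ maximizing and $r'$ minimizing $\omega_0,\dots,\omega_k$. Let $d^+$ be the sum of the positive entries of $d$, and let $d^-$ be the corresponding sum for $-d$. Some admissible $b$ has $b^\top d=\max(d^+,d^-)$. Since $\omega_r\ge0\ge\omega_{r'}$,
$$d^\top\omega\le d^+\omega_r-d^-\omega_{r'}\le b^\top d\,\omega^\top(e_r-e_{r'}).$$
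Partition $\Sigma\subset\mathbb T$ into finitely many Borel sets according to the choice of $(b,r,r')$, and apply (10) on each. We obtain
$$k=\operatorname{tr}Df(\mathbb T)=\int_\Sigma d^\top\omega\ \mathrm d\mathcal H^{k-1}\le\eta(\mathbb T),$$
which is (8). ∎

## VI. Conclusions and future work

For identical nodes, the complexity that weight-independent local filters cannot remove equals the largest number of moving zeros of a square subsystem. With $k$ types, the supremum of the ratio between these two quantities is exactly $k$, and exact minimization is NP-hard once $k\ge2$. Nevertheless, a polynomial-time test decides whether local deconvolution is optimal, and every bidirected network passes it.

Several questions remain open. Theorem 10 limits the zero count as a lower bound, but it does not exclude an efficient algorithm with approximation ratio below $k$. The hardness proof uses many nodes of each type, so it does not settle the case in which all $\gamma_i$ are distinct. Our lower bounds also rely on the independence of the weights and do not cover Laplacian coupling. Finally, the optimal filters may have high order, and it would be useful to know how much can be removed under a bound on the order at each node.
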